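# On the Attainable Accuracy in Estimating the Distribution of Spatial Sample Means When Distant Rectangles or Convex Sets Are Independent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The distribution of the sample mean is to be estimated from non-stationary data on a square lattice with $N$ cells. The variance of the sum is of order $N$, and regions farther apart than a fixed, known distance are independent. It is shown that the attainable accuracy depends on the shape of these regions. With bounded fourth moments, the minimax error in the Kolmogorov distance is of order $N^{-1/2}$ for arbitrary regions, but of exact order $N^{-1/4}(\log N)^{-1/2}$ for axis-parallel rectangles. In the latter model the block estimators of Ekström and Belyaev can be improved by at most a factor $\sqrt{\log N}$. For convex regions, bounded errors and a dependence range of at least ten cells, the minimax error is $N^{-3/8+o(1)}$. The last two rates are also the worst-case errors of the normal approximation. The lower bounds come from fields of fair signs whose sum is nearly confined to a coarse arithmetic progression.

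*Key words:* $\boldsymbol m$-dependent random fields, minimax lower bounds, Berry–Esseen bounds, block resampling, row and column effects.

## 1. Introduction

Block resampling of spatial data (Hall, 1985) rests on the near independence of distant blocks. Ekström & Belyaev (2001) carried the method over to non-stationary lattice data whose expected values may contain row and column effects. They gave two consistent estimators of the distribution of the sample mean, one normal and one based on resampling. On a square with $N$ cells, and with four moments, the variance estimator behind both has root mean squared error $O(N^{-1/4})$. Variance estimators for wider classes of data were given by Ekström & Sjöstedt-de Luna (2004) and Ekström (2008). We ask how far below $N^{-1/4}$ any estimator of the distribution can go.

The answer depends on what is meant by spatial $\boldsymbol m$-dependence. The definition of Ekström & Belyaev concerns pairs of distant cells, which by itself does not give a central limit theorem (Janson, 1988). Their blocking argument uses the independence of distant *rectangles*. This is the finite-range case of mixing along coordinate half-planes, as studied by Deo (1975) and Deo & Wong (1980).

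Sharp Berry–Esseen bounds are known under stronger assumptions, such as the independence of *arbitrary* distant sets. The rate is then $N^{-1/2}$; see Chen & Shao (2004), and Cai *et al.* (2026) for recent refinements. When only rectangles are independent, the theorem of Shergin (1979) applied to the column sums gives $N^{-1/4}$. We know of no earlier result that closes this gap.

We obtain the following minimax errors on a square, when the range is fixed and known and the variance of the sum is of order $N$. The first row follows readily from known results and is included for comparison.

| Independent regions | Further conditions | Minimax error |
|---|---|---|
| arbitrary sets | bounded fourth moments | $\asymp N^{-1/2}$ |
| convex sets | bounded errors, range at least 10 | $N^{-3/8+o(1)}$ |
| rectangles | bounded fourth moments | $\asymp N^{-1/4}(\log N)^{-1/2}$ |

For rectangles, the order is determined for all side lengths of the lattice and for $2+\delta$ moments, $0<\delta\le2$.

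Our examples develop the classical device of hiding a parity constraint among otherwise independent signs. Boppana *et al.* (2016) studied larger moduli for $k$-wise independent signs. Here the constraint must be invisible across every separating strip, and the shortest such strips limit the modulus. Their length is of order $N^{1/2}$ for axis-parallel strips through a square, and of order $N^{1/4}$ for arbitrary strips through a disc. Most of the work goes into showing that no other construction does essentially better.

Section 2 contains the examples, the matching upper bounds and the minimax theorem. Section 3 applies them to the block estimators, and the lemmata are proved in the Appendix.

As to notation, $\Phi_\gamma$ is the distribution function of $N(0,\gamma)$; $\|\cdot\|$ is the supremum norm; $\|Z\|_p=(E|Z|^p)^{1/p}$; $\mathrm i=\sqrt{-1}$; $\kappa$ denotes a joint cumulant, in which $Z^{[r]}$ stands for $r$ copies of $Z$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the parameters $\boldsymbol m,\delta,\tau,\gamma_0$ below unless otherwise indicated.

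## 2. Results

Let $\mathcal I_{\boldsymbol n}=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, with $n_1\ge n_2\vee2$ columns and $n_2$ rows, and let $N=n_1n_2$. A *field* is a collection of centred random variables $X_i$, $i=(i_1,i_2)\in\mathcal I_{\boldsymbol n}$. As in Ekström & Belyaev (2001), it may change with $\boldsymbol n$. Put
$$S(f)=\sum_i f_iX_i,\qquad S=S(1),\qquad \sigma^2=Var[S],\qquad \gamma_{\boldsymbol n}=\sigma^2/N,$$
and let $F_{\boldsymbol n}$ be the distribution function of $S/\sqrt N$. Fix positive integers $\boldsymbol m=(m_1,m_2)$, and put $m=m_1\vee m_2$.

**Definition 1**
Two subsets of the plane are *separated* if $|x_1-x_1'|>m_1$ or $|x_2-x_2'|>m_2$ for every $x$ in the first and every $x'$ in the second. A field is *$\boldsymbol m$-dependent on a class of sets* if, for any two separated sets in the class, the two collections of variables indexed by them are independent.

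Fix $0<\delta\le2$, $\tau>3$ and $0<\gamma_0\le1/2$. The following assumptions will be used.

**AM:** We observe $Y_i=\mu+\alpha_{i_1}+\beta_{i_2}+X_i$, where the effects are unknown and $\sum\alpha_{i_1}=\sum\beta_{i_2}=0$.

**AV:** $\gamma_{\boldsymbol n}\ge\gamma_0$.

**AL**$(\delta)$**:** $E|X_i|^{2+\delta}\le\tau$ for all $i$.

**AB:** $|X_i|\le1$ for all $i$.

**AR**$(\boldsymbol m)$, **AC**$(\boldsymbol m)$, **AS**$(\boldsymbol m)$**:** The field is $\boldsymbol m$-dependent on axis-parallel rectangles, on convex sets, or on all sets, respectively.

Clearly **AS** implies **AC**, which implies **AR**, and each becomes weaker as $\boldsymbol m$ grows. Under **AM**, $F_{\boldsymbol n}$ is the distribution function of $\sqrt N(\bar Y-\mu)$. Estimators of it may be randomized. Since separated cells are uncorrelated, **AR** and **AL** give
$$Var[S(f)]\le C\sum_i f_i^2.\tag{1}$$

**Theorem 1**
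*Consider either of the following cases:*

*(i) $n_2\ge10\log(4n_1)$ and $\rho=(n_1\log n_1)^{-1/2}$;*

*(ii) $n_1=n_2$ is sufficiently large and $\rho=N^{-3/8}(\log N)^{-1/2}$.*

*There is a finite family of fields satisfying* **AB** *and* **AV**, *as well as* **AR**$(1,1)$ *in case (i) and* **AC**$(10,10)$ *in case (ii), with the following properties. For some member, $F_{\boldsymbol n}$ has a jump of size at least $c\rho$. Every estimator $\hat F$ based on the $X_i$ has $E\|\hat F-F_{\boldsymbol n}\|\ge c\rho$ for some member.*

*Remark.* In case (i), deleting any one row, or any one column, leaves independent fair signs.

**Lemma 1**
*Let $P$ be the uniform law on $\{-1,1\}^{\mathcal V}$, where $\mathcal V$ is finite, and let $S$ be the sum of the signs. Let $\mathcal G_1,\dots,\mathcal G_L\subset\mathcal V$ be disjoint groups, and let $M\ge2$ be an integer with $M^2\log(2L)\le\min_l|\mathcal G_l|$. Then there are laws $P_1,\dots,P_M$, with average $P$, such that for every $u$:*

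*(i) for each $l$, the signs outside $\mathcal G_l$ are independent and fair under $P_u$;*

*(ii) $P_u(S=s)-P(S=s)\ge cM|\mathcal V|^{-1/2}$ for some $s$.*

*Proof of Theorem 1.* We apply Lemma 1 to a set $\mathcal V\subset\mathcal I_{\boldsymbol n}$, with the largest admissible $M$, and put $X_i=0$ outside $\mathcal V$. Let $F,F_1,\dots,F_M$ be the distribution functions of $S/\sqrt N$ under $P,P_1,\dots,P_M$. As $P$ is the average of the $P_u$,
$$E_P\|\hat F-F\|+\frac1M\sum_uE_{P_u}\|\hat F-F_u\|\ge\min_u\|F-F_u\|\ge cM|\mathcal V|^{-1/2}.$$
If $L\ge3$, the signs are pairwise independent, so $\gamma_{\boldsymbol n}=|\mathcal V|/N$. It remains to choose the groups so that $M|\mathcal V|^{-1/2}\ge c\rho$, and so that any two separated sets of the relevant class that meet $\mathcal V$ both avoid some group.

(i) Take $\mathcal V=\mathcal I_{\boldsymbol n}$, coloured as a chessboard. The black cells of each row form a group, and so do the white cells of each column. There are at most $2n_1$ groups, each with at least $\lfloor n_2/2\rfloor$ cells. Hence $M\ge2$ and $M\ge c(n_2/\log n_1)^{1/2}$. A whole row or column lies between the cells of two separated rectangles.

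(ii) Write $n=n_1$. Let $\mathcal D$ be the disc of radius $R=(n-1)/2$ about the centre $z_0$ of the square, and let $\mathcal V$ be its set of cells. Then $|\mathcal V|/N\to\pi/4$. Put $z_1=z_0+(R/2,0)$ and $z_2=z_0+(0,R/2)$.

For $a=0,1,2$, divide the plane into annular sectors about $z_a$, of radial width $4$ and angle $2\pi/\lceil5\sqrt R\rceil$. Retain the sectors that lie in $\mathcal D$ and have inner radius at least $R/10$. In each retained sector about $z_a$, the cells with $i_1\equiv a\pmod 3$ form a group. The groups are disjoint. A retained sector contains at least $c\sqrt R$ disjoint open discs of radius $2$, each of which contains a cell of every residue. Thus $L\le N$ and $M\ge cn^{1/4}(\log n)^{-1/2}$, as required.

Take two separated convex sets that meet $\mathcal V$. The convex hulls of their cells in $\mathcal V$ lie on opposite sides of some line $\lambda$, both at distance more than $5$ from it. The distance $r$ from $z_0$ to $\lambda$ is therefore less than $R-5$. If $r\ge R/8$, put $a=0$. Otherwise choose $a\in\{1,2\}$ such that $z_a$ is at distance at least $R/\sqrt8-R/8>R/8$ from $\lambda$. In this second case the projection of $z_a$ onto $\lambda$ is within $5R/8$ of $z_0$.

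In both cases, for large $R$, the sector about $z_a$ containing the projection of $z_a$ onto $\lambda$ is retained. All its points are within
$$4+\frac R2\Big(\frac{2\pi}{5\sqrt R}\Big)^2<5$$
of $\lambda$, so both sets avoid its group. □

The next theorem shows that the first example is extremal, including the logarithm.

**Theorem 2**
*Under* **AR**$(\boldsymbol m)$, **AL**$(\delta)$ *and* **AV**,
$$\|F_{\boldsymbol n}-\Phi_{\gamma_{\boldsymbol n}}\|\le C\big(N^{-(\delta\wedge1)/2}+(n_1\log n_1)^{-1/2}\big).$$

Call a sequence *1-dependent* if the terms before any index are independent of those after it. For a centred $Z$, put
$$\Delta[Z]=\log E[e^{\mathrm i\theta Z}]+\theta^2Var[Z]/2,$$
where the logarithm is continuous in $\theta$ and vanishes at $0$.

Lemma 2 is a version of the expansions of Heinrich (1982). Lemma 3 handles frequencies beyond their reach. Its proof is in the spirit of the coboundary criteria for local limit theorems (Dolgopyat & Sarig, 2023).

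**Lemma 2**
*Let $Z_1,\dots,Z_r$ be centred and 1-dependent, with $\|Z_t\|_2\le b$. Put $Z_t=0$ for $t\le0$, and $Z_{s,t}=Z_{s+1}+\dots+Z_t$. If $8b|\theta|<1$ and $k\ge2$, then all $\Delta[Z_{s,t}]$ are defined, and*
$$\Big|\Delta[Z_{0,r}]-\sum_{t=1}^r\big(\Delta[Z_{t-k,t}]-\Delta[Z_{t-k,t-1}]\big)\Big|\le2kr(8b|\theta|)^{k+1}.$$

**Lemma 3**
*Let $U_1,\dots,U_r$ be 1-dependent complex variables of modulus one. For integers $0\le a\le b-2\le r-2$, put*
$$D(a,b)=\big(|EU_{a+2}|\,|EU_b|-|E[U_{a+2}\cdots U_b]|\big)\vee0.$$
*For any disjoint intervals $(a_l,b_l]$ of this kind,*
$$|E[U_1\cdots U_r]|^2\le\prod_l\big(1-D(a_l,b_l)^2/81\big).$$

*Proof of Theorem 2.* We may assume that $\delta\le1$ and that $n_1$ is large. Summing over blocks of $m_1\times m_2$ cells, we may also take $\boldsymbol m=(1,1)$. This changes only constants, since the ordering of $n_1$ and $n_2$ is not used below.

Let $\varphi$ be the characteristic function of $S$. Esseen's inequality (Petrov, 1995) states that, for $\theta_0>0$,
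$$\|F_{\boldsymbol n}-\Phi_{\gamma_{\boldsymbol n}}\|\le C\int_0^{\theta_0}\big|\varphi(\theta)-e^{-\sigma^2\theta^2/2}\big|\frac{d\theta}\theta+\frac C{\sigma\theta_0}.\tag{2}$$

Let $T$ be the sum over $K$ adjacent columns. Apply Lemma 2, with $k=2$, to the row sums of this strip. By Taylor's formula, the $\Delta$ of one or two of its rows is $O_K(|\theta|^{2+\delta})$. Hence
$$|\Delta[T]|\le C_Kn_2|\theta|^{2+\delta},\qquad|\theta|\le c_K.\tag{3}$$
Next apply Lemma 2 to the column sums of the whole field, with $k=3$ and $b=C\sqrt{n_2}$. Together with (3), this gives
$$|\Delta[S]|\le C\big(N|\theta|^{2+\delta}+n_1n_2^2\theta^4\big)\le\sigma^2\theta^2/4,\qquad n_2\theta^2\le c_0,$$
for a small constant $c_0$. In this range $|\varphi(\theta)-e^{-\sigma^2\theta^2/2}|\le|\Delta[S]|e^{-\sigma^2\theta^2/4}$, so
$$\int_0^{\sqrt{c_0/n_2}}\big|\varphi(\theta)-e^{-\sigma^2\theta^2/2}\big|\frac{d\theta}\theta\le C\big(N^{-\delta/2}+n_1^{-1}\big).\tag{4}$$

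For the higher frequencies, put $y=n_2\theta^2$. By (1) and (3), for small $|\theta|$ the characteristic function of each column sum has modulus at least $e^{-C_0y}$.

Divide the columns into consecutive batches of $K+1$, leaving at most $K$ over, and let $T_l$ be the sum over the last $K$ columns of batch $l$. The $T_l$ are independent, and by (1),
$$Var\Big[S-\sum_lT_l\Big]\le C(N/K+Kn_2).$$
Fix $K$ so large that $\gamma_0K/16\ge2C_0+1$ and that $\sum_lVar[T_l]\ge\gamma_0N/2$ for all large $n_1$. Since $Var[T_l]\le CKn_2$, at least $cn_1$ batches have $Var[T_l]\ge\gamma_0Kn_2/4$.

Take $\theta_0^2=c'(1\wedge n_2^{-1}\log n_1)$, with $c'$ small, and suppose that $c_0/n_2\le\theta^2\le\theta_0^2$. For each of these batches, (3) gives $|Ee^{\mathrm i\theta T_l}|\le e^{-\gamma_0Ky/16}$. Apply Lemma 3 with $U_t=e^{\mathrm i\theta Z_t}$, where $Z_t$ is the $t$-th column sum. Each of these batches has
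$$D\ge e^{-2C_0y}(1-e^{-c_0})\ge cn_1^{-1/4},$$
provided that $2C_0c'\le1/4$. Thus $|\varphi(\theta)|\le\exp(-c\sqrt{n_1})$. Also $e^{-\sigma^2\theta^2/2}\le e^{-cn_1}$.

As $c_0\le y\le c'\log n_1$, this range contributes $O(n_1^{-1})$ to (2). Finally,
$$(\sigma\theta_0)^{-1}\le C\big(N^{-1/2}+(n_1\log n_1)^{-1/2}\big).\qquad\square$$

The exponent in the second example is also best possible.

**Theorem 3**
*Let $n_1=n_2=n$. Under* **AC**$(\boldsymbol m)$, **AB** *and* **AV**, *for every $\varepsilon>0$,*
$$\|F_{\boldsymbol n}-\Phi_{\gamma_{\boldsymbol n}}\|\le C_\varepsilon N^{-3/8+\varepsilon}.$$

An interior cell cannot be cut off from its surroundings by a strip, so we work inwards from the boundary along parabolas. Sharp cuts could create a variance of order $n$ along the cut, and we therefore use gradual ones.

Put $q(x)=x_2+x_1^2/n$. For an even integer $k\ge2$ and a cell $j$, define
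$$\ell_j(x)=q(x)-\frac{(x_1-j_1)^2}n,\qquad w_j(x)=1+\frac{(x_1-j_1)^2}{2n},$$
$$g^j_i=\Big(0\vee\Big(1-\frac{q(j)-3km-\ell_j(i)}{w_j(i)}\Big)\Big)\wedge1.$$
Here $\ell_j$ is the affine function tangent to $q$ at $j$. Let $\mathcal E(f)$ be the sum of $(f_i-f_{i'})^2$ over nearest neighbours $i,i'\in\mathcal I_{\boldsymbol n}$.

**Lemma 4**
*Under* **AR**$(\boldsymbol m)$ *and* **AB**, *for every real $f$ and $r\ge1$,*
$$|\kappa(S(f),S(f),S^{[r]})|\le C_rVar[S(f)].$$
*Moreover, $\|S(g)\|_k\le C_k(1+\|S(g)\|_2)$ if $|g|\le1$ and $k$ is even.*

**Lemma 5**
*We have $\mathcal E(g^j)\le C_k\sqrt n$. At most $C_k\sqrt n$ cells $i$ satisfy both $g_i^j>0$ and $q(i)\le q(j)$.*

**Lemma 6**
*Under* **AC**$(\boldsymbol m)$ *and* **AB**,
$$\Big|E[X_je^{\mathrm i\theta S}]-E[e^{\mathrm i\theta S}]\sum_{l=1}^{k-1}\frac{(\mathrm i\theta)^l}{l!}\kappa(X_j,S^{[l]})\Big|\le C_k\big(|\theta|\,\|S(g^j)\|_k\big)^k.$$

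Expansions like that of Lemma 6 go back to Tikhomirov (1980).

*Proof of Theorem 3.* Let $\varepsilon<1/4$, let $n$ be large, and allow the constants to depend on $\varepsilon$. By (2) and (4), with $\delta=1$ and $\theta_0=n^{-1/4-\varepsilon}$, it suffices to show that
$$|\varphi(\theta)|^2\le2n^{-2}\quad\text{whenever}\quad c_0/n\le\theta^2\le n^{-1/2-2\varepsilon}.$$
Fix such a $\theta$. Put $\lambda=2(\log n)/(\gamma_0N)$ and
$$\Psi(v)=|Ee^{\mathrm i\theta S(v)}|^2\exp(\lambda Var[S(v)]),\qquad v\in[0,1]^{\mathcal I_{\boldsymbol n}}.$$
By **AV**, it is enough to prove that $\max\Psi\le2$.

Suppose that the maximum, attained at $v$, exceeds $2$. Rename $v_iX_i$ as $X_i$. This preserves **AC** and **AB**, and **AV** will not be needed again. By (1), the new field has $|\varphi(\theta)|\ge n^{-B}$, where $B$ depends only on $\boldsymbol m$ and $\gamma_0$. Fix an even $k\ge2(B+5)/\varepsilon$.

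Replacing $X_j$ by $tX_j$, $0\le t\le1$, cannot increase $\Psi$. Differentiating $\log\Psi$ at $t=1$ gives
$$\operatorname{Re}\frac{\mathrm i\theta E[X_je^{\mathrm i\theta S}]}{\varphi(\theta)}+\lambda\kappa(X_j,S)\ge0.\tag{5}$$

Call $j$ *light* if $Var[S(g^j)]\le n^{1/2+\varepsilon}$. For light $j$, Lemma 4 bounds the error in Lemma 6 by $Cn^{-k\varepsilon/2}\le Cn^{-B-5}$. Inserting the expansion into (5) and dividing by $-\theta^2$, we get
$$\sum_{l=1}^{k-1}b_l\,\kappa(X_j,S^{[l]})\le N^{-1}.\tag{6}$$
Here $b_1=1-\lambda/\theta^2\in[1/2,1]$, while for $l\ge2$ the coefficient $b_l=\operatorname{Re}(\mathrm i\theta)^{l-1}/l!$ has modulus at most $|\theta|$.

For any real $f$, symmetry gives the following analogue of the IMS localization formula for Schrödinger operators:
$$\sum_jf_j^2\kappa(X_j,S^{[l]})=\kappa(S(f),S(f),S^{[l-1]})+\frac12\sum_{i,j}(f_i-f_j)^2\kappa(X_i,X_j,S^{[l-1]}).$$
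By Property B in the Appendix, the cumulants in the last sum are bounded and vanish unless $i-j$ is bounded. That sum is therefore $O(\mathcal E(f))$.

Suppose that $|f|\le1$ and that $f$ vanishes outside the light cells. Multiply (6) by $f_j^2$ and sum over $j$. Lemma 4 gives $(1/2-C|\theta|)Var[S(f)]\le1+C\mathcal E(f)$, and hence
$$Var[S(f)]\le C(1+\mathcal E(f)).\tag{7}$$

If some cell is not light, choose such a cell $j$ with $q(j)$ maximal. Write $g^j=f+f'$, where $f$ is the restriction of $g^j$ to $\{q>q(j)\}$. By Lemma 5, $f'$ is supported on at most $C\sqrt n$ cells, and consequently $\mathcal E(f)\le C\sqrt n$. Applying (7) to $f$ and (1) to $f'$ gives $Var[S(g^j)]\le C\sqrt n$. Thus $j$ is light, which is a contradiction.

All cells are therefore light. Taking $f=1$ in (7) gives $Var[S]\le C$, so $\max\Psi\le e^{C\lambda}<2$, contrary to our supposition. □

We now turn to estimation. For a list of assumptions, let
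$$R_{\boldsymbol n}(\cdots)=\inf_{\hat F}\sup E\|\hat F-F_{\boldsymbol n}\|.$$
The infimum is over estimators based on the $Y_i$, and the supremum is over all models satisfying **AM**, **AV** and the listed assumptions.

**Theorem 4**
*If $n_h\ge2m_h+2$ for $h=1,2$, then*

*(i)* $R_{\boldsymbol n}(\mathbf{AR}(\boldsymbol m),\mathbf{AL}(\delta))\asymp N^{-\delta/(2+\delta)}+(n_1\log n_1)^{-1/2}$;

*(ii)* $R_{\boldsymbol n}(\mathbf{AS}(\boldsymbol m),\mathbf{AL}(\delta))\asymp N^{-\delta/(2+\delta)}$.

*If $m_1,m_2\ge10$ and $n_1=n_2$ is sufficiently large, then for every $\varepsilon>0$,*

*(iii)* $cN^{-3/8}(\log N)^{-1/2}\le R_{\boldsymbol n}(\mathbf{AC}(\boldsymbol m),\mathbf{AB})\le C_\varepsilon N^{-3/8+\varepsilon}$.

*These three lower bounds hold even if all expected values are known to be zero. If instead $n_h\le2m_h+1$ for some $h$, and the effects are unknown, the risks in (i) and (ii) are at least $c$.*

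One estimator gives all three upper bounds. It uses a two-dimensional, cyclic form of difference-based variance estimation (cf. Tecuapetla-Gómez & Munk, 2017). Put $a_h(t)=1$ for $|t|\le m_h$, $a_h(\pm(m_h+1))=-m_h-1/2$, and $a_h(t)=0$ otherwise. Define
$$\tilde\gamma=\frac1N\sum_{i\in\mathcal I_{\boldsymbol n}}\sum_{u\in\mathbb Z^2}a_1(u_1)a_2(u_2)Y_iY_{i+u},$$
where the $h$-th coordinate of $i+u$ is taken modulo $n_h$.

**Lemma 7**
*Under* **AM**, **AR**$(\boldsymbol m)$ *and* **AL**$(\delta)$, *if $n_h\ge2m_h+2$ for $h=1,2$, then $E|\tilde\gamma-\gamma_{\boldsymbol n}|\le CN^{-\delta/(2+\delta)}$.*

*Proof of Theorem 4.* Take $\hat F=\Phi_{\tilde\gamma\vee\gamma_0}$, and note that
$$\|\Phi_a-\Phi_b\|\le C|a-b|,\qquad a\ge0,\ b\ge\gamma_0.\tag{8}$$
The upper bounds in (i) and (iii) follow from Lemma 7 and Theorems 2 and 3. For (ii), combine Lemma 7 with Theorem 2.6 of Chen & Shao (2004). It states that, under **AS** and for $2<p\le3$,
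$$\|F_{\boldsymbol n}-\Phi_{\gamma_{\boldsymbol n}}\|\le75(10m+1)^{2(p-1)}\sigma^{-p}\sum_iE|X_i|^p.$$

The lower bound $N^{-\delta/(2+\delta)}$ follows from a standard two-point argument. Under $P$, let the $X_i$ be independent standard normal variables. Under $P'$, add independent perturbations taking each of the values $\pm aN^{1/(2+\delta)}$ with probability $1/(4N)$, and the value zero otherwise. For a small constant $a$, both laws satisfy **AS**, **AL** and **AV**. Moreover, $P'\ge P/2$ as measures, and with probability at least $1/4$ exactly one perturbation is nonzero.

For a standard normal $Z$ and every $t$,
$$\Pr(|Z|\le1)-\Pr(|Z+t|\le1)\ge c(t^2\wedge1).$$
The two distribution functions therefore differ by at least $cN^{-\delta/(2+\delta)}$, and the sum of the two risks is at least half this distance.

Theorem 1 gives the other lower bounds in (i) and (iii). When $n_2<10\log(4n_1)$, the second term in (i) is $O(N^{-1/2})$ and is absorbed by the first.

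Finally, let $n_2\le2m_2+1$; the other case is symmetric. As in Yap (2026), we hide a change of covariance in the unknown means. Some row is within $m_2$ of every row. Let $e\in\mathbb R^{n_2}$ be its unit vector. Take independent Gaussian columns, with covariance matrix either $I$ or $I+a(e\mathbf 1^T+\mathbf 1e^T)$. For a small constant $a$, both fields satisfy **AS**, **AL** and **AV**, and $\gamma_{\boldsymbol n}$ equals $1$ and $1+2a$, respectively.

Give the column means independent $N(0,t^2)$ priors, and put $\Gamma=I+t^2\mathbf 1\mathbf 1^T$. As $t\to\infty$,
$$\Gamma^{-1/2}(e\mathbf 1^T+\mathbf 1e^T)\Gamma^{-1/2}\to0.$$
Thus, for fixed $\boldsymbol n$, the total variation distance between the two mixture laws tends to zero. The minimax risk is at least $\|\Phi_1-\Phi_{1+2a}\|/2$. □

*Remark.* We have not removed the factor $N^\varepsilon$ in Theorem 3, nor extended that theorem to unbounded variables. The examples are non-stationary arrays, and we do not know whether a single stationary field can be as slow.

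## 3. An application to block resampling

Let $n_1=n_2=n$ and $k=\lceil\sqrt n\rceil$. There are $b=(n+k-1)^2$ blocks $\mathcal B$ of $k\times k$ lattice points that meet $\mathcal I_{\boldsymbol n}$. Let $e(\mathcal B)$ be the sum over $\mathcal B\cap\mathcal I_{\boldsymbol n}$ of the least squares residuals in the model **AM**.

The first estimator of Ekström & Belyaev (2001) for this model is $\Phi_{\hat\gamma}$, where
$$\hat\gamma=\frac1{k^2N}\sum_{\mathcal B}e(\mathcal B)^2.$$
The second, $F^\star$, is the conditional distribution function of
$$\Big(\frac b{k^2Nd}\Big)^{1/2}\sum_{t=1}^de(\mathcal B_t^\star),$$
where the blocks are drawn uniformly with replacement.

**Corollary 1**
*Under* **AM**, **AR**$(\boldsymbol m)$, **AL**$(2)$ *and* **AV**, *and if $d\ge n$,*
$$E\|\Phi_{\hat\gamma}-F_{\boldsymbol n}\|+E\|F^\star-F_{\boldsymbol n}\|\le CN^{-1/4}.$$
*Hence the maximal risk of either estimator over this class is within a factor $C\sqrt{\log N}$ of the minimax risk.*

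*Proof.* Let $\Pi=I-\mathbf 1\mathbf 1^T/n$, and let $G$ be the $n\times n$ matrix with entries $(1-|s-t|/k)\vee0$. Then $\hat\gamma=N^{-1}X^TQX$, where $Q=\Pi G\Pi\otimes\Pi G\Pi$.

The entries of $\Pi G\Pi-G$ are $O(k/n)$. Hence $Q_{ij}=1+O(1/k+k/n)$ for cells that are not separated, and the bias is $O(n^{-1/2})$. By (1), the covariance matrix $\Sigma$ of $X$ has bounded operator norm. Together with Property B in the Appendix, this gives
$$Var[X^TQX]=2\operatorname{tr}(Q\Sigma Q\Sigma)+\sum Q_{ij}Q_{i'j'}\kappa(X_i,X_j,X_{i'},X_{j'})\le C\sum Q_{ij}^2\le Ck^2n^2.$$
Thus $\|\hat\gamma-\gamma_{\boldsymbol n}\|_2\le CN^{-1/4}$, and (8) and Theorem 2 give the first bound.

Given the data, the $d$ resampled terms are independent, identically distributed and centred, with total variance $\hat\gamma$. On the event $\hat\gamma\ge\gamma_0/2$, the classical Berry–Esseen theorem gives
$$\|F^\star-\Phi_{\hat\gamma}\|\le\frac C{b\sqrt d}\sum_{\mathcal B}|e(\mathcal B)/k|^3.$$
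Each $e(\mathcal B)$ is of the form $S(f)$ with $\sum f_i^2\le k^2$, so $E[e(\mathcal B)^4]\le Ck^4$ by (1) and Property B. The right side therefore has expectation $O(d^{-1/2})$. The complementary event has probability $O(N^{-1/2})$. The final assertion follows from Theorem 4(i). □

## 4. Appendix

Two consequences of **AR**$(\boldsymbol m)$:

*Property A.* For $h=1,2$, let $\mathcal J_{h,1},\mathcal J_{h,2},\dots$ be subsets of $\{1,\dots,n_h\}$ at mutual distances greater than $m_h$. Then the collections of variables on the sets $\mathcal J_{1,a}\times\mathcal J_{2,b}$ are mutually independent.

To see this, cut the union of the $\mathcal J_{1,a}$ at its gaps longer than $m_1$. Each piece lies in a single $\mathcal J_{1,a}$, and the corresponding sets of columns are mutually independent by induction from left to right. Repeat the argument for the rows within each set of columns $\mathcal J_{1,a}$.

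*Property B.* A joint cumulant of $k$ of the variables $X_i$ vanishes unless their indices differ by at most $(k-1)m$ in each coordinate. Otherwise a gap longer than $m$ splits them into two independent collections.

*Proof of Lemma 1.* Let $K$ and $K_l$ count the plus signs in $\mathcal V$ and $\mathcal G_l$, and put $p_l(r)=P(K_l\equiv r)$, with all congruences modulo $M$. Fourier inversion and the inequality $\cos x\le e^{-x^2/2}$, $|x|\le\pi/2$, give
$$|Mp_l(r)-1|\le2\sum_{t\ge1}\exp\Big(-\frac{\pi^2t^2|\mathcal G_l|}{2M^2}\Big)\le3(2L)^{-4}.$$
Consequently
$$W=\prod_{l=1}^L\frac{\min_rp_l(r)}{p_l(K_l)}$$
satisfies $1\ge W\ge1-3(2L)^{-3}\ge1/2$. Define
$$\frac{dP_u}{dP}=1+\big(M\,1\{K\equiv u\}-1\big)W.$$
These functions are nonnegative, and their average over $u$ is $1$.

Condition on the signs outside $\mathcal G_l$. The factor $1/p_l(K_l)$ gives equal weight to all residues of $K_l$, and exactly one residue makes $K\equiv u$. The density therefore has conditional expectation $1$. This shows that $P_u$ is a probability law, and proves (i).

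Choose $t\equiv u$ within $M/2$ of $|\mathcal V|/2$. Since $M^2\log2\le|\mathcal V|$, Stirling's formula gives $P(K=t)\ge c|\mathcal V|^{-1/2}$. On this event the density is at least $1+(M-1)/2$, which proves (ii). □

*Proof of Lemma 2.* Let $\theta\ne0$, $W_t=e^{\mathrm i\theta Z_t}-1$ and $R=(8b|\theta|)^{-1}>1$. For $z\in\mathbb C^r$ with all $|z_t|\le R$, put
$$f_t(z)=E\prod_{s\le t}(1+z_sW_s),\qquad f_0=f_{-1}=1.$$
Expand the product and sort its terms by the maximal run of indices ending at $t$. This gives
$$f_t=f_{t-1}+\sum_{l=1}^tE\Big[\prod_{t-l<s\le t}z_sW_s\Big]f_{t-l-1}.$$
The odd-indexed factors are independent, as are the even-indexed ones. By the Cauchy–Schwarz inequality, the $l$-th expectation has modulus at most $8^{-l}$. By induction,
$$|f_t/f_{t-1}-1|\le\sum_{l\ge1}8^{-l}2^l<1/2.$$
Thus $\Lambda(z)=\sum_t\operatorname{Log}(f_t/f_{t-1})$ is an analytic logarithm of $f_r$. It is continuous in $\theta$, and its modulus is at most the number of nonzero $z_t$.

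When $z_t=0$, $\Lambda$ is a function of the earlier coordinates plus a function of the later ones. Hence the indices occurring in any monomial of its Taylor series form an interval. Let $\Lambda_{s,t}(\zeta)$ be its value when $z_u=\zeta$ for $s<u\le t$ and $z_u=0$ otherwise. In
$$\Lambda_{0,r}(\zeta)-\sum_t\big(\Lambda_{t-k,t}(\zeta)-\Lambda_{t-k,t-1}(\zeta)\big),$$
all monomials with at most $k$ distinct indices cancel. This function has a zero of order at least $k+1$ at the origin, and is bounded by $2kr$ for $|\zeta|\le R$. By the Schwarz lemma, its modulus at $1$ is at most $2krR^{-k-1}$.

The corresponding combination of variances vanishes, because
$$Var[Z_{t-k,t}]-Var[Z_{t-k,t-1}]=Var[Z_t]+2Cov[Z_{t-1},Z_t].\qquad\square$$

*Proof of Lemma 3.* Write $U_{s,t}=U_{s+1}\cdots U_t$, and assume that $EU_{0,r}\ne0$. Put
$$H_t=E[U_{t,r}\mid U_1,\dots,U_t],\qquad h_t=\|H_t\|_2.$$
For $a<t$, $H_a$ is the conditional expectation of $U_{a,t}H_t$ given $U_1,\dots,U_a$. Hence
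$$\|H_t-\overline{U_{a,t}}H_a\|_2^2=h_t^2-h_a^2.\tag{9}$$
In particular, $h_t$ is nondecreasing, from $h_0=|EU_{0,r}|$ to $h_r=1$.

Fix $a$ and $b$, and put $\eta=(1-h_a^2/h_b^2)^{1/2}$. For $a<s<t\le b$, (9) gives
$$\big|E[H_s\overline{H_t}]-E[|H_a|^2U_{s,t}]\big|\le2\eta h_b^2.$$
By 1-dependence, the second expectation equals $h_a^2EU_{s,t}$. The first equals $EH_s\,\overline{EH_t}$, since $E[H_t\mid U_1,\dots,U_{t-1}]$ is constant. Thus the numbers $v_t=EH_t/h_b$, which have modulus at most one, satisfy
$$|EU_{s,t}-v_s\overline{v_t}|\le3\eta.$$
Using this for $(s,t)=(a+1,a+2)$, $(b-1,b)$ and $(a+1,b)$, we obtain
$$|EU_{a+2}|\,|EU_b|\le|v_{a+1}v_b|+6\eta\le|EU_{a+1,b}|+9\eta.$$
Therefore $h_a^2/h_b^2\le1-D(a,b)^2/81$. Multiplying over the disjoint intervals completes the proof. □

*Proof of Lemma 4.* Put $T=S(f)$ and $b=(r+1)m$. Let $\mathcal Q_j$ be the box of cells within $b$ of $j$ in each coordinate. By Property B, $\kappa(T,T,S^{[r]})$ is a sum over $j$ of at most $C_r$ terms $\kappa(T,T,\boldsymbol W)$, where $\boldsymbol W$ is a list of $r$ variables from $\mathcal Q_j$.

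It suffices to consider the $j$ in one residue class modulo $2b+3m+1$ in each coordinate. Their boxes are independent by Property A. Let $\mathcal F$ be the $\sigma$-field generated by the variables in these boxes.

Take two cells $i,i'$. On each axis, add their coordinates to the projections of the boxes, and cut the resulting set at its gaps longer than $m$. Distinct projections are more than $3m$ apart, so no piece contains two of them. By Property A the products of pieces are independent, and each contains at most one box. It follows that $E[X_i\mid\mathcal F]$ and $Cov[X_i,X_{i'}\mid\mathcal F]$ each depend on at most one box. Hence
$$E[T\mid\mathcal F]=\sum_jG_j,\qquad Var[T\mid\mathcal F]=v+\sum_jV_j,$$
where $v$ is constant and $G_j,V_j$ are bounded functions of the variables in $\mathcal Q_j$.

Normalize so that $EG_j=0$ and $\operatorname{ess\,inf}V_j=0$. By independence, $v=\operatorname{ess\,inf}Var[T\mid\mathcal F]\ge0$. Thus
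$$\sum_j(EG_j^2+EV_j)\le Var[T].$$
The law of total cumulance (Brillinger, 1969) and the independence of the boxes give
$$\begin{aligned}\kappa(T,T,\boldsymbol W)&=\kappa(Var[T\mid\mathcal F],\boldsymbol W)+\kappa(E[T\mid\mathcal F],E[T\mid\mathcal F],\boldsymbol W)\\&=\kappa(V_j,\boldsymbol W)+\kappa(G_j,G_j,\boldsymbol W).\end{aligned}$$
By **AB**, this has modulus at most $C_r(EV_j+EG_j^2)$. Summing proves the first assertion.

Applied to the field $g_iX_i$, the first assertion bounds each cumulant of $S(g)$ of order at least two by a constant times $Var[S(g)]$. The formula for moments in terms of cumulants gives the second. □

*Proof of Lemma 5.* If $g_i^j>0$, then
$$q(j)-q(i)+\frac{(i_1-j_1)^2}{2n}<3km+1.$$
Together with $q(i)\le q(j)$, this leaves at most $C_k\sqrt n$ columns and $C_k$ cells in each.

Put $a(i)=q(j)-3km-\ell_j(i)$. Between nearest neighbours $i,i'$, the function $a$ changes by at most $2$, and $w_j$ by at most $1$. Thus $|g_i^j-g_{i'}^j|\le C/w_j(i)$, and the difference vanishes unless $-2\le a(i)\le w_j(i)+3$. In each column $w_j$ is constant, and this condition holds for at most $Cw_j$ cells. Therefore
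$$\mathcal E(g^j)\le C\sum_{t\in\mathbb Z}\frac1{1+t^2/(2n)}\le C\sqrt n.\qquad\square$$

*Proof of Lemma 6.* Put $T=S(g^j)$ and $V=e^{\mathrm i\theta(S-T)}$. Then $V$ depends only on cells with $\ell_j(i)<\ell_j(j)-3km$. Also,
$$|\ell_j(x)-\ell_j(x')|\le3\max_h|x_h-x_h'|.$$

Take any $l\le k-1$ cells. Their values of $\ell_j$ leave a gap longer than $3m$ between the cells on which $V$ depends and the cell $j$. The half-planes on the two sides of this gap are separated. By **AC** and multilinearity,
$$\kappa(X_j,T^{[l]},V)=0,\qquad0\le l\le k-1.$$
This is also true when $V$ is constant.

Write $\kappa_l=\kappa(X_j,T^{[l]})$. In the formula for moments in terms of cumulants, group the partitions by the block containing $X_j$. This yields
$$E[X_jT^rV]=\sum_{l=1}^r\binom rl\kappa_l\,E[T^{r-l}V],\qquad r<k.$$
Multiply by $(\mathrm i\theta)^r/r!$, sum over $r<k$, and put $x=|\theta|\,\|T\|_k$. Taylor's formula gives
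$$E[X_je^{\mathrm i\theta S}]+O(x^k)=\sum_{l=1}^{k-1}\frac{(\mathrm i\theta)^l}{l!}\kappa_l\big(E[e^{\mathrm i\theta S}]+O(x^{k-l})\big).$$
By Hölder's inequality, $|\theta^l\kappa_l|\le C_kx^l$. Finally, $\kappa_l=\kappa(X_j,S^{[l]})$ by Property B, since $g^j=1$ at all cells within $km$ of $j$ in each coordinate. □

*Proof of Lemma 7.* We have $N\tilde\gamma=Y^T(A_1\otimes A_2)Y$, where $A_h$ is the symmetric circulant matrix generated by $a_h$. Since $A_h\mathbf 1=0$, all effects cancel, and $Y$ may be replaced by $X$. Since $n_h\ge2m_h+2$, the $(s,t)$ entry of $A_h$ is $1$ whenever $|s-t|\le m_h$. Hence $E\tilde\gamma=\gamma_{\boldsymbol n}$.

Write $N\tilde\gamma=\sum_iT_i$, where $T_i=X_i\sum_ua_1(u_1)a_2(u_2)X_{i+u}$. With $p=1+\delta/2$, we have $\|T_i\|_p\le C$. Colour the $h$-th coordinate greedily with at most $6m_h+5$ colours, so that equal colours are at cyclic distance greater than $3m_h+2$. By Property A, the $T_i$ with a given pair of colours are independent.

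The von Bahr–Esseen inequality states that $E|\sum Z_t|^p\le2\sum E|Z_t|^p$ for independent centred variables and $1\le p\le2$ (Petrov, 1995). Applying it to each pair of colours gives
$$\|\tilde\gamma-\gamma_{\boldsymbol n}\|_p\le CN^{1/p-1}=CN^{-\delta/(2+\delta)}.\qquad\square$$

## References

Boppana, R., Håstad, J., Lee, C. H. & Viola, E. (2016). Bounded independence vs. moduli. *Proceedings of APPROX/RANDOM 2016.*

Brillinger, D. R. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* **21**, 215-218.

Cai, Z.-J., Shao, Q.-M. & Zhang, Z.-S. (2026). Refined Berry-Esseen bounds under local dependence. arXiv:2602.02217.

Chen, L. H. Y. & Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32**, 1985-2028.

Deo, C. M. (1975). A functional central limit theorem for stationary random fields. *Ann. Probab.* **3**, 708-715.

Deo, C. M. & Wong, H. S.-F. (1980). On Berry-Esseen approximation and a functional LIL for a class of dependent random fields. *Pacific J. Math.* **91**, no. 2.

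Dolgopyat, D. & Sarig, O. (2023). *Local limit theorems for inhomogeneous Markov chains.* Springer.

Ekström, M. (2008). Subsampling variance estimation for non-stationary spatial lattice data. *Scand. J. Statist.* **35**, 38-63.

Ekström, M. & Belyaev, Yu. (2001). On the estimation of the distribution of sample means based on non-stationary spatial data. Working Paper 89, Swedish University of Agricultural Sciences, Umeå.

Ekström, M. & Sjöstedt-de Luna, S. (2004). Subsampling methods to estimate the variance of sample means based on nonstationary spatial data with varying expected values. *J. Amer. Statist. Assoc.* **99**, 82-95.

Hall, P. (1985). Resampling a coverage pattern. *Stochast. Process. Appl.* **20**, 231-246.

Heinrich, L. (1982). A method for the derivation of limit theorems for sums of m-dependent random variables. *Z. Wahrsch. Verw. Gebiete* **60**, 501-515.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* **23**, 439-448.

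Petrov, V. V. (1995). *Limit theorems of probability theory.* Oxford University Press.

Shergin, V. V. (1979). On the convergence rate in the central limit theorem for m-dependent random variables. *Teor. Veroyatnost. i Primenen.* **24**, 781-794.

Tecuapetla-Gómez, I. & Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and m-dependent errors: a difference-based approach. *Scand. J. Statist.* **44**, 346-368.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790-809.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
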